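\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Number of Labels in Semi-supervised Expectation Maximization: A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Expectation Maximization (EM) algorithm is the standard way to fit a mixture to $m$ labeled and $n$ unlabeled samples. We show that the number of labels it needs is of order $\sqrt n$. For every exponential family mixture model, with any number of components and no separation assumption, EM started at the supervised estimate reaches squared Hellinger error $1/n+1/m^2$, up to logarithms and a polynomial in the size of the model. Once $m$ exceeds $\sqrt n$ by such a factor, EM converges geometrically to the global maximum likelihood estimate. We then prove that no polynomial-time algorithm has a better threshold, unless $\mathsf{NP}=\mathsf{RP}$. With $n^{1/2-\eta}$ labels it is hard to match the accuracy of maximum likelihood, either for the fitted mixture or for its means, already for Gaussian mixtures with equal weights and identity covariance. For general exponential families the term $1/m^2$ remains unavoidable with any polynomial number of unlabeled samples.
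\end{abstract}

\section{Introduction}

Semi-supervised learning is meant for problems in which labels are scarce. The usual procedure for a mixture model is to fit the labeled samples first and then run EM \cite{DLR77} on all of the data \cite{Nigam00}. Since the likelihood is not concave, this procedure may stop at a poor local maximum, and the unlabeled data are then largely wasted. Sula and Zheng \cite{SZ22} asked how labels affect the convergence of EM. They computed the contraction contributed by a fixed fraction of labels in the limit of infinitely many samples, and derived full convergence rates for two symmetric Gaussians. This leaves open the question that matters for a labeling budget: with finitely many samples and a vanishing fraction of labels, how many labels make EM work? We answer it as follows.

\begin{itemize}
\item For every exponential family mixture, EM squares the error of the supervised estimate, down to the statistical limit of the whole sample. The effective sample size is $\min(m+n,m^2)$. The components may overlap or coincide, and the mixture need not be identifiable from unlabeled data.
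\item With about $\sqrt n$ labels, the likelihood has a unique global maximizer and EM converges to it geometrically.
\item With $n^{1/2-\eta}$ labels, no polynomial-time estimator of a Gaussian mixture matches the accuracy of maximum likelihood, unless $\mathsf{NP}=\mathsf{RP}$. For general exponential families the effective sample size of EM is optimal in the same sense for every polynomial relation between $m$ and $n$. These lower bounds hold for i.i.d.\ data drawn from the model.
\end{itemize}

We now review earlier work. Wu \cite{Wu83} and Redner and Walker \cite{RW84} proved convergence of EM to stationary points and local convergence in regular models. Balakrishnan \emph{et al.} \cite{BWY17} gave local finite-sample guarantees, and Xu \emph{et al.} \cite{XHM16} a global analysis for two Gaussians. Jin \emph{et al.} \cite{Jin16} showed that bad local maxima appear with three components. The guarantees for many Gaussians in \cite{KC20,ZXFD25,ZZXFD26} assume separated means. For semi-supervised EM, besides \cite{SZ22}, Wang \emph{et al.} \cite{WDGS23} gave a finite-sample analysis for two symmetric Gaussians, and Li \emph{et al.} \cite{LZW24} studied two classes with a fixed fraction of labels. Castelli and Cover \cite{CC96} compared the values of labeled and unlabeled samples when computation is free.

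On the computational side, He and Cheng \cite{HC26} fit a Gaussian location mixture with bounded means at the optimal rate without labels, in polynomial time for each fixed number of components. Diakonikolas and Kane \cite{DK20,DK24} allow many components, but their estimates lie outside the model and do not attain the parametric rate. Tosh and Dasgupta \cite{TD18} proved that maximum likelihood for spherical Gaussians is NP-hard on worst-case data sets. Bruna \emph{et al.} \cite{BRST21} proved cryptographic hardness for non-spherical mixtures, and Azar and Nadler \cite{AN24} gave low-degree evidence of hardness for sparse semi-supervised classification. We know of no earlier result that locates a label threshold for general mixtures.

Several of our tools are known. The first step of Lemma~\ref{lem:step} is the three-point identity of Csisz\'ar and Tusn\'ady \cite{CT84}, which also underlies the mirror descent view of EM \cite{KKS21}. Our likelihood ratio bound follows Wong and Shen \cite{WS95}, and the comparison of Gaussian mixtures through moments follows Wu and Yang \cite{WY20}. The reduction in Theorem~\ref{thm:tradeoff} is in the spirit of the hardness proof for mixed linear regression in \cite{YCS14}. Finally, in a regular model a Newton step is known to square the error of a preliminary estimate \cite{Rob88}. That argument inverts the Fisher information of the observed data, which for mixtures can be singular. Our analysis of EM does not use this matrix.

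\section{Expectation Maximization and Maximum Likelihood}

We observe $m$ labeled samples $(x_j,y_j)$ from $p_{XY}(\cdot;\theta_*)$ and $n$ unlabeled samples $y_i$ from the marginal $p_Y(\cdot;\theta_*)$, all independent. The labels lie in $\{1,\dots,K\}$. Put $N=m+n$ and $\gamma=m/N$. We compare joint distributions and marginals by
\begin{align*}
D(\theta,\theta')=\KL\big(p_{XY}(\cdot;\theta)\,\|\,p_{XY}(\cdot;\theta')\big),\qquad
H^2(\theta,\theta')=\int\Big(\sqrt{p_Y(y;\theta)}-\sqrt{p_Y(y;\theta')}\Big)^2dy .
\end{align*}
Recall that $H^2\le D$ and that $H$ bounds the total variation distance between the marginals.

\subsection{Maximum Likelihood Estimation}
A maximum likelihood estimate (MLE) is a global maximizer of
\begin{align}\label{eq:lik}
\sum_{j=1}^m\log p_{XY}(x_j,y_j;\theta)+\sum_{i=1}^n\log p_Y(y_i;\theta).
\end{align}
The supervised estimate $\theta^0$ maximizes the first sum alone.

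\subsection{Expectation Maximization}
Starting from $\theta^0$, EM sets $\theta^{t+1}=\arg\max_\theta Q_{n,m}(\theta;\theta^t)$, where
\begin{align*}
Q_{n,m}(\theta;\theta^t)=\sum_{j=1}^m\log p_{XY}(x_j,y_j;\theta)+\sum_{i=1}^n\sum_{k=1}^Kp_{X|Y}(k|y_i;\theta^t)\log p_{XY}(k,y_i;\theta).
\end{align*}
The same data are used at every iteration. All parameters are updated, including the weights.

\section{Model}

\subsection{Exponential family mixture model}
Let $p_{XY}(k,y)=\pi_k\exp(\ip{\vartheta_k}{\mathbf t(y)}+\beta(y)-\alpha(\vartheta_k))$, where the weights are positive and the components belong to a minimal exponential family with open natural parameter space. The joint distributions again form such a family, with statistics $\mathbf 1_{\{x=k\}}$ for $k<K$ and $\mathbf 1_{\{x=k\}}\mathbf t(y)$ for $k\le K$. Let $p$ be its dimension. EM does not depend on the parametrization, so we may write
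\begin{align}\label{eq:model}
p_{XY}(x,y;\theta)=p_{XY}(x,y;\theta_*)\,e^{\ip{\theta}{T(x,y)}-A(\theta)},\qquad \theta\in\Theta=\{A<\infty\}\subseteq\R^p,
\end{align}
with $\theta_*=0$, $\E T=0$ and $\mathrm{Cov}(T)=I$. Expectations without a subscript are taken under $\theta_*$. Let $b\ge1$ and $R\ge2$ be the smallest numbers such that
\begin{align}\label{eq:bR}
\sup_{|v|=1}\E\, e^{|\ip vT|/b}\le2,\qquad \E\max_x|T(x,Y)|\le R,
\end{align}
and put $L=p\log(RN)$. Both $b$ and $R$ are always finite. Neither one measures how hard it is to tell the components apart.

\subsection{Gaussian mixture model}
For Gaussian components, with known or unknown covariances, $\ip vT$ given $X=k$ is a polynomial of degree at most two in a Gaussian vector, with second moment at most $1/\pi_k$. Hypercontractivity gives $b=O(\pi_{\min}^{-1/2})$. For components $\mathcal N(\mu_k,I_d)$ we have $p=K(d+1)-1$ and $1+|T(x,y)|^2=(1+|y-\mu_x^*|^2)/\pi_x$. The true means therefore enter $L$ only through the logarithm of their \emph{largest} distance.

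Let $\mathcal G(d,K)$ be the set of these identity-covariance mixtures with weights $1/K$ and means in the unit ball. On this set $b^2=O(K)$ and $L=O(dK\log(dKN))$.

\subsection{Mixture of two log-linear models}\label{sec:loglin}
Let $a^{(1)},\dots,a^{(J)}\in\{0,1\}^d$ be known vectors that include the $d$ unit vectors. For $y=(j,z_1,z_2)$ with $1\le j\le J$ and $z_1,z_2\in\{\pm1\}$, consider the exponential family
\begin{align}\label{eq:loglin}
f_\vartheta(y)\propto\exp\big((z_1+z_2)\ip{a^{(j)}}{\vartheta}\big),\qquad\vartheta\in\R^d .
\end{align}
Let $\mathcal F(J)$ be the set of equal mixtures of two such distributions in which every pair $(x,y)$ has probability at least $1/(10J)$. On this set $|T|^2\le10J$, so $b$ and $R$ are $O(\sqrt J)$, and $p\le2J+1$.

\section{Main Results}

The first two theorems hold for every exponential family mixture model, with one absolute constant $C_0$. Define
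\begin{align}\label{eq:S}
\mathcal S=\big\{\theta:\ m\,D(\theta_*,\theta)+N\,H^2(\theta_*,\theta)\le3C_0L\big\}.
\end{align}

\begin{theorem}\label{thm:rate}
Suppose that $m\ge C_0b^6L$ and $N\ge L^3$. With probability at least $1-C_0/N$, the EM iterates are well defined and satisfy, for all $t\ge1$,
\begin{align}\label{eq:rate}
\gamma D(\theta_*,\theta^t)+H^2(\theta_*,\theta^t)\le C_0\left(\frac LN+\frac{b^4L^2}{m^2}+\frac{L}{mt}\right).
\end{align}
On the same event an MLE exists, and every MLE belongs to $\mathcal S$.
\end{theorem}

\begin{theorem}\label{thm:mle}
Suppose in addition that $m\ge b^2\sqrt{C_0LN}$. On the event of Theorem~\ref{thm:rate} the MLE $\hat\theta$ is unique, $\theta^t\in\mathcal S$ for all $t\ge1/\gamma$, and for all $t\ge0$,
\begin{align*}
D(\theta^{t+1},\hat\theta)\le(1-\gamma/2)\,D(\theta^t,\hat\theta).
\end{align*}
\end{theorem}

The first term in (\ref{eq:rate}) is the parametric rate for $N$ samples, up to a logarithm. The last term is absorbed by the other two after $\min(m,1/\gamma)\le\sqrt N$ iterations.

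Membership in $\mathcal S$ is a form of optimality for every loss at once. Suppose that $\theta\in\mathcal S$ and that both sample sizes are divided by $300C_0L$. The laws of the data under $\theta$ and $\theta_*$ are then within total variation distance $1/10$, since squared Hellinger distance is subadditive over products. So in any metric, no estimator based on the reduced samples can be, with probability $2/3$ under both parameters, closer to the truth than half the distance between them. For Gaussian mixtures we write
\begin{align*}
\mathrm{rad}(\mathcal S)=\sup_{\theta\in\mathcal S}\max_k|\mu_k-\mu_k^*| .
\end{align*}
Under the conditions of Theorem~\ref{thm:rate} the MLE estimates the means with this accuracy. Under those of Theorem~\ref{thm:mle}, so does EM.

We turn to lower bounds. An estimator is \emph{efficient} if it is a randomized algorithm whose running time is polynomial in $N$ and the size of the model. Real numbers are read and written with polynomially many bits.

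\begin{theorem}\label{thm:gauss}
Assume that $\mathsf{NP}\ne\mathsf{RP}$. For every $\eta\in(0,1/2)$ there is $\eta'>0$ such that the following holds for every constant $C_1$. With $m=\lfloor n^{1/2-\eta}\rfloor$ labels, neither of the following tasks can be solved by an efficient estimator with probability $2/3$, for all $d$, $K$, $n\ge(dK)^{C_1}$ and all mixtures in $\mathcal G(d,K)$:
\begin{enumerate}
\item return a mixture of at most $K$ identity-covariance Gaussians, with arbitrary weights and means, within total variation distance $(dK)^{C_1}n^{-1/2+\eta'}$ of $p_Y(\cdot;\theta_*)$;
\item return vectors $\hat\mu_1,\dots,\hat\mu_K$ with $\max_k|\hat\mu_k-\mu_k^*|\le(dK)^{C_1}n^{\eta'}\,\mathrm{rad}(\mathcal S)$.
\end{enumerate}
\end{theorem}

With $m=n^{1/2+\eta}$ labels and $C_1$ large, EM solves both tasks by Theorem~\ref{thm:mle}. Thus the threshold exponent is exactly $1/2$. It also follows that no efficient estimator in the model can replace $m^{-2}$ in (\ref{eq:rate}) by a smaller power of $m$. The last theorem shows that for general exponential families this term remains even when $n$ is an arbitrarily large power of $m$.

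\begin{theorem}\label{thm:tradeoff}
Assume that $\mathsf{NP}\ne\mathsf{RP}$, and let $m=m(J)$ and $n=n(J)$ be any polynomials with positive integer values. No efficient estimator returns with probability $2/3$, for all $J$ and all members of $\mathcal F(J)$, a mixture of two distributions of the form (\ref{eq:loglin}) within total variation distance $1/(5000Jm)$ of $p_Y(\cdot;\theta_*)$.
\end{theorem}

On $\mathcal F(J)$, Theorem~\ref{thm:rate} gives EM the total variation error $J^{O(1)}(N^{-1/2}+m^{-1})\log N$.

\section{Conclusion and Discussion}

The threshold has a simple explanation. The labels locate the parameter to within $m^{-1/2}$. On that neighborhood the marginal density is linear in the parameter up to terms of size $1/m$. If these terms are below the noise level $n^{-1/2}$, the problem is effectively linear, and EM solves it however ill-conditioned it is. If they are above the noise level, the unlabeled data impose a system of quadratic equations, and such a system can encode an NP-hard problem.

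\begin{example}
Take $K$ Gaussians in $\R^d$ with identity covariance, comparable weights and arbitrary means, and let $n$ exceed a fixed polynomial in $dK$. Up to logarithms, $\sqrt{K^3dn}$ labels make EM converge to the global MLE. The required fraction of labels tends to zero like $n^{-1/2}$.
\end{example}

Three limits of the results should be noted. First, EM is started at the supervised estimate, and we make no claim about arbitrary starting points. Second, Theorem~\ref{thm:gauss} uses growing $K$ and $d$, and it concerns the worst mixture in the class. Third, its first item and Theorem~\ref{thm:tradeoff} concern estimators that return a member of the model, as EM does. We do not know whether an analogue of Theorem~\ref{thm:tradeoff} holds for Gaussian mixtures when $n$ is far larger than $m^2$.

\section{Proof of Theorem \ref{thm:rate}}

In this section and the next, $C$ and $c$ denote positive absolute constants. They do not depend on $C_0$, which is chosen last. Let
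\begin{align*}
\psi_\theta(y)=\log\E\big[e^{\ip\theta T}\,\big|\,Y=y\big],\qquad V_\theta(y)=\nabla^2\psi_\theta(y)=\mathrm{Cov}_\theta(T\,|\,Y=y),\qquad \bar T=\frac1m\sum_{j=1}^mT(x_j,y_j).
\end{align*}
Maximizing (\ref{eq:lik}) is the same as minimizing
\begin{align*}
\ell(\theta)=\gamma\big(A(\theta)-\ip\theta{\bar T}\big)-\frac{U(\theta)}N,\qquad U(\theta)=\sum_{i=1}^n\big(\psi_\theta(y_i)-A(\theta)\big).
\end{align*}
Here $U$ is the log-likelihood ratio of the unlabeled sample, and $\ell(0)=0$. We also have
\begin{align*}
D(\theta,\theta')=A(\theta')-A(\theta)-\ip{\nabla A(\theta)}{\theta'-\theta},\qquad D(0,\theta)=A(\theta).
\end{align*}

\subsection{Local estimates}
By (\ref{eq:bR}), $0\le A(\theta)\le\log2$ for $|\theta|\le1/b$. For $|\theta|\le1/(2b)$, unit $v$ and $u\ge1$, Cauchy--Schwarz gives $(\E_\theta|\ip vT|^u)^{1/u}\le Cbu$. The third derivatives of $A$ are therefore at most $Cb^3$ on this ball. Hence $\frac12I\preceq\nabla^2A\preceq2I$ on $B=\{|\theta|\le r\}$, where $r=c/b^3\le1/(3b)$. Consequently
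\begin{align}
\tfrac14|\theta-\theta'|^2\le D(\theta,\theta')&\le|\theta-\theta'|^2 &&(\theta,\theta'\in B),\label{eq:quad}\\
A(\theta)&\ge\tfrac14\min(|\theta|^2,r|\theta|) &&(\theta\in\Theta),\label{eq:Alow}\\
D(\theta,\theta')&\ge\tfrac14\min(|\theta-\theta'|,r/2)^2 &&(\theta\in\Theta,\ |\theta'|\le r/2).\label{eq:Dlow}
\end{align}
Here (\ref{eq:Alow}) uses convexity of $A$, and (\ref{eq:Dlow}) uses that $D(\cdot,\theta')$ increases along rays from $\theta'$.

For $\theta,\vartheta\in B$, the likelihood ratio of $\vartheta$ to $\theta$ has second moment $e^{A(2\vartheta-\theta)-2A(\vartheta)+A(\theta)}\le4$ under $\theta$. Also $v^\top V_\theta(Y)v\le\E_\theta[\ip vT^2|Y]$. By Cauchy--Schwarz and Jensen, for unit $v$ and $u\ge1$,
\begin{align}\label{eq:Vmom}
\E_\vartheta\big(v^\top V_\theta(Y)v\big)^u\le2\big(\E_\theta|\ip vT|^{4u}\big)^{1/2}\le(Cb^2u^2)^u .
\end{align}

\subsection{Concentration}
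\begin{lemma}\label{lem:conc}
With probability at least $1-C/N$, the estimate $\theta^0$ exists, $|\theta^0|^2\le CL/m$, and
\begin{align}
\gamma A(\theta)+H^2(0,\theta)&\le8\,\ell(\theta)+CL/N\qquad\text{for all }\theta\in\Theta,\label{eq:LR}\\
\sup_{\theta\in B}\Big\|\sum_{i=1}^n\big(V_\theta(y_i)-\E V_\theta(Y)\big)\Big\|_{\mathrm{op}}&\le Cb^2\sqrt{NL}.\label{eq:Vdev}
\end{align}
\end{lemma}

\begin{proof}
Since $A(\lambda v)\le\lambda^2$ for unit $v$ and $0\le\lambda\le r$, we have $\Pr(\ip v{\bar T}>2\lambda)\le e^{-m\lambda^2}$. Take $\lambda^2=CL/m$ and a $\frac12$-net of the sphere. This gives $|\bar T|^2\le CL/m\le r^2/64$ with probability at least $1-1/N$. Then (\ref{eq:Alow}) yields
\begin{align}\label{eq:lab}
A(\theta)-\ip\theta{\bar T}\ge\tfrac12A(\theta)-CL/m\qquad(\theta\in\Theta).
\end{align}
The left side is strictly convex, vanishes at $0$ and is positive on the boundary of $B$. So its minimizer $\theta^0$ lies in $B$, and $|\theta^0|^2\le CL/m$.

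By Markov's inequality, with probability at least $1-1/N$ we have $|T(x,y_i)|\le RN^2$ for all $x$ and $i$. Then $\psi_\theta(y_i)$ and $V_\theta(y_i)$ are Lipschitz in $\theta$, with constants $RN^2$ and $8(RN^2)^3$. Put $\rho=(RN)^{-8}$, and note that $p,b\le N$.

For fixed $\vartheta$ we have $\E e^{U(\vartheta)/2}=(1-H^2(0,\vartheta)/2)^n$, so
\begin{align*}
\Pr\big(U(\vartheta)\ge-nH^2(0,\vartheta)+2x\big)\le e^{-x}.
\end{align*}
Divide $\R^{p+2}$ into cubes of side $\rho$. Group the points $\theta\in\Theta$ by the cube that contains $(\theta,A(\theta),H^2(0,\theta))$, and choose one representative $\vartheta$ from each group. At most $(Cj/\rho)^{p+2}$ representatives have $|\vartheta|+A(\vartheta)\le j$, for each integer $j\ge1$. A union bound with $x=CL+Cp\log(2+|\vartheta|+A(\vartheta))$ therefore fails with probability at most $1/N$. Within a group, $U$ and $nH^2$ vary by at most one. Hence for all $\theta\in\Theta$,
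\begin{align*}
U(\theta)\le-nH^2(0,\theta)+CL+Cp\log(3+|\theta|+A(\theta))\le-nH^2(0,\theta)+CL+\tfrac m4A(\theta).
\end{align*}
The last step uses $|\theta|\le r+4A(\theta)/r$ and $m\ge C_0b^6L$. Together with (\ref{eq:lab}) this gives $N\ell(\theta)\ge\frac m4A(\theta)+nH^2(0,\theta)-CL$. Since $A(\theta)\ge H^2(0,\theta)$, we obtain (\ref{eq:LR}).

For (\ref{eq:Vdev}) we use the sub-Weibull tail bound \cite[Theorem 3.1]{KC22}: if $Z_1,\dots,Z_n$ are i.i.d.\ and $(\E|Z_1|^u)^{1/u}\le\sigma u^2$ for all $u\ge1$, then $|\sum_i(Z_i-\E Z_i)|\le C\sigma(\sqrt{nx}+x^2)$ with probability at least $1-2e^{-x}$. By (\ref{eq:Vmom}) it applies to $Z_i=v^\top V_\theta(y_i)v$ with $\sigma=Cb^2$. Let $v$ range over a $\frac14$-net of the sphere. For each $v$, group the points $\theta\in B$ by the cube of side $\rho$ that contains $(\theta,\E\, v^\top V_\theta v)$. There are at most $e^{CL}$ groups in all, and the centered sum varies by at most $C$ within a group. Take $x=CL$ and use $L^2\le\sqrt{NL}$.
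\end{proof}

We work on this event from now on. The EM update $\theta^+$ of $\theta$ solves
\begin{align}\label{eq:update}
\nabla A(\theta^+)=\gamma\bar T+\frac1N\sum_{i=1}^n\nabla\psi_\theta(y_i).
\end{align}
The map $\nabla A$ is a bijection from $\Theta$ onto the interior of the convex support of $T$ \cite[Theorem 3.6]{Brown86}. The point $\bar T=\nabla A(\theta^0)$ is interior, and almost surely each $\nabla\psi_\theta(y_i)=\E_\theta[T|Y=y_i]$ lies in the convex support. So (\ref{eq:update}) has a unique solution.

\subsection{One step of EM}
The next lemma is the main point of the proof. An EM step may move away from the truth, but up to sampling error the increase in $D$ is only of order $D^2$.

\begin{lemma}\label{lem:step}
Let $\theta,\theta'\in B$ and write $D=D(\theta,\theta')$. Then
\begin{align*}
\ell(\theta^+)-\ell(\theta')+D(\theta^+,\theta')\le D\Big(1-\gamma+Cb^4D+Cb^2H(0,\theta')+Cb^2\sqrt{L/N}\Big).
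\end{align*}
\end{lemma}

\begin{proof}
The divergence from the posterior of $X$ under $\theta$ to the posterior under $\vartheta$ is
\begin{align*}
g_\vartheta(y)=\KL\big(p_{X|Y}(\cdot|y;\theta)\,\|\,p_{X|Y}(\cdot|y;\vartheta)\big)=\psi_\vartheta(y)-\psi_\theta(y)-\ip{\nabla\psi_\theta(y)}{\vartheta-\theta}.
\end{align*}
Let $G(\vartheta)=\ell(\vartheta)+N^{-1}\sum_ig_\vartheta(y_i)\ge\ell(\vartheta)$. By (\ref{eq:update}), $G(\vartheta)$ equals $A(\vartheta)-\ip{\nabla A(\theta^+)}\vartheta$ up to a constant. Thus $G(\theta')-G(\theta^+)=D(\theta^+,\theta')$. With $g=g_{\theta'}$ this gives
\begin{align}\label{eq:three}
\ell(\theta^+)-\ell(\theta')+D(\theta^+,\theta')\le\frac1N\sum_{i=1}^ng(y_i).
\end{align}
Let $\Delta=\theta'-\theta$, so that $|\Delta|^2\le4D$. Taylor's formula gives $g=\int_0^1(1-\tau)\Delta^\top V_{\theta+\tau\Delta}\Delta\,d\tau$. By (\ref{eq:Vdev}), the right side of (\ref{eq:three}) is at most $(1-\gamma)\E g+Cb^2D\sqrt{L/N}$. By (\ref{eq:Vmom}), both $(\E g^2)^{1/2}$ and $(\E_\theta g^2)^{1/2}$ are at most $Cb^2D$.

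It remains to bound $\E g$. Put $h=H(\theta,\theta')$. The chain rule for relative entropy gives
\begin{align*}
\E_\theta g=D-\KL\big(p_Y(\cdot;\theta)\,\|\,p_Y(\cdot;\theta')\big)\le D-h^2 .
\end{align*}
Since $g$ depends only on $Y$, the cost of changing the measure involves only the marginals. By Cauchy--Schwarz,
\begin{align*}
|\E g-\E_\theta g|\le H(0,\theta)\big((\E g^2)^{1/2}+(\E_\theta g^2)^{1/2}\big)\le Cb^2D\big(h+H(0,\theta')\big).
\end{align*}
Finally $Cb^2Dh-h^2\le C^2b^4D^2/4$. Hence $\E g\le D(1+Cb^4D+Cb^2H(0,\theta'))$.
\end{proof}

\subsection{End of the proof}
Write $D_t=D(\theta^t,0)$. By Lemma~\ref{lem:conc} and (\ref{eq:quad}), $D_0\le\varrho:=CL/m<r^2/16$. Whenever $D_u\le\varrho$, the bound (\ref{eq:Dlow}) shows that $\theta^u\in B$. Lemma~\ref{lem:step} with $\theta'=0$ then gives
\begin{align}\label{eq:rec}
D_{u+1}\le D_u+E-\ell(\theta^{u+1}),\qquad E:=C\varrho\Big(b^4\varrho+b^2\sqrt{L/N}\Big)\le C\Big(\frac{b^4L^2}{m^2}+\frac LN\Big).
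\end{align}
Fix $t\ge1$ and suppose that $\ell(\theta^t)>E$. EM never increases $\ell$, so $\ell(\theta^{u+1})\ge\ell(\theta^t)>E$ for all $u<t$. By induction $D_u\le\varrho$ for all $u\le t$. Summing (\ref{eq:rec}) gives $0\le\varrho-t(\ell(\theta^t)-E)$. In every case, therefore, $\ell(\theta^t)\le E+\varrho/t$, and (\ref{eq:LR}) yields (\ref{eq:rate}).

By (\ref{eq:LR}) and (\ref{eq:Alow}), every $\theta$ with $\ell(\theta)\le\ell(0)=0$ satisfies
\begin{align}\label{eq:sublevel}
mA(\theta)+NH^2(0,\theta)\le CL,\qquad|\theta|^2\le CL/m\le r^2/4 .
\end{align}
So $\ell$ attains its minimum, and every minimizer lies in $\mathcal S$. \qed

\section{Proof of Theorem \ref{thm:mle}}

Let $\hat\theta$ be any MLE, and now write $D_t=D(\theta^t,\hat\theta)$. By (\ref{eq:sublevel}) and (\ref{eq:quad}) we have $|\hat\theta|\le r/2$, $H(0,\hat\theta)\le C\sqrt{L/N}$ and $D_0\le CL/m<r^2/16$. If $D_t\le D_0$, then $\theta^t\in B$ by (\ref{eq:Dlow}). Apply Lemma~\ref{lem:step} with $\theta'=\hat\theta$ and use $\ell(\theta^{t+1})\ge\ell(\hat\theta)$ to get
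\begin{align*}
D_{t+1}\le D_t\Big(1-\gamma+Cb^4L/m+Cb^2\sqrt{L/N}\Big).
\end{align*}
Since $m^2\ge C_0b^4LN$, each of the last two terms is at most $\gamma/4$. The contraction follows by induction, and $\theta^t\to\hat\theta$. The sequence $\theta^t$ does not depend on the choice of $\hat\theta$, so the MLE is unique. For $t\ge1/\gamma$, each of the three terms in (\ref{eq:rate}) is at most $L/N$, so $\theta^t\in\mathcal S$. \qed

\section{Proof of Theorem \ref{thm:gauss}}

We hide a satisfying assignment of a formula in the last coordinate of the means. The other coordinates live on coarser scales. They are arranged so that the unlabeled data reveal equations for the assignment and nothing more. Both samples can then be simulated from the formula alone, while an accurate estimate reveals a solution.

\subsection{The construction}
Given a 3CNF formula, introduce two $0/1$ unknowns for each variable, one per truth value, and require that they sum to one. For each clause introduce one unknown per satisfying assignment of its variables, and require that these sum to one. Finally, for each clause and each variable in it, require that the unknown for ``this variable is false'' and the unknowns of the clause that make the variable true sum to one. The result is a system
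\begin{align}\label{eq:cover}
\sum_{i=1}^J\frac{1+\xi_i}2\,a^{(i)}=\mathbf 1,\qquad\xi\in\{\pm1\}^J,
\end{align}
with known columns $a^{(i)}\in\{0,1\}^{J'}$. Its solutions are in bijection with the satisfying assignments. Every solution has exactly one entry $+1$ per variable and per clause. Hence $\sum_i\xi_i$ and $\sum_i\xi_ia^{(i)}$ are known and are the same for all solutions. Assume that a solution exists and fix one, $\xi$.

Let $q\ge8$ be a multiple of four, so large that $5\le(8q-5)(\frac12-\eta)\le4q-9$. Put
\begin{align*}
\nu=2q-4,\qquad W=\nu+2q+1=4q-3,\qquad K=2^qJ,\qquad d=J'+J+q+1 .
\end{align*}
Index the components by pairs $(i,w)$ with $1\le i\le J$ and $w\in\{\pm1\}^q$. Let $e^{(i)}$ be the $i$th unit vector of $\R^J$, let $\chi(w)=\prod_lw_l$, and define
\begin{align*}
v(i,w)=\big(a^{(i)},\,e^{(i)},\,w,\,\xi_i\chi(w)\big)\in\{0,\pm1\}^d .
\end{align*}
We write a general point of $\R^d$ as $v=(u,z)$ with $u=(a,e,w)$. Give coordinate $j$ the \emph{order} $\omega_j$, equal to $1$ on $a$, to $2$ on $e$ and $w$, and to $\nu$ on $z$. The order of a monomial $v^\alpha$ is $\omega\cdot\alpha$. The true mixture has equal weights and means
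\begin{align*}
\mu^*(i,w)=\big(s^{\omega_j}v_j(i,w)\big)_{j\le d},\qquad s=d^{-C_2},
\end{align*}
where $C_2$ is a large integer depending on $q$ and $C_1$. It belongs to $\mathcal G(d,K)$. We take $n=s^{-(2W+1)}$, which is polynomial in the size of the formula and exceeds $(dK)^{C_1}$. The choice of $q$ gives
\begin{align}\label{eq:m}
s^{-5}\le m\le s^{1-2\nu}.
\end{align}
In this section $C$ and $c$ may depend on $q$. A quantity is \emph{negligible} if its absolute value is at most $Cd^Cs^c$. By the choice of $C_2$, such quantities can be made smaller than any fixed negative power of $dK$. The symbol $\E v^\alpha$ denotes the average over the $K$ points $v(i,w)$.

\subsection{Simulating the data}
\begin{lemma}\label{lem:sim}
From the formula alone, one can generate in polynomial time a data set whose law is within negligible total variation distance of the law of the true data.
\end{lemma}

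\begin{proof}
For a labeled sample, draw $(i,w)$ uniformly and replace the last coordinate of its mean by zero. By (\ref{eq:m}), the total relative entropy of this change is $ms^{2\nu}/2\le s/2$.

For the unlabeled samples, we first check that all moments $\E v^\alpha$ of order at most $W$ are known. If the exponent of $z$ is even, the moment does not involve $\xi$. If it is odd, the average over $w$ vanishes unless every $w_l$ occurs in the monomial. Then $z$ and $w$ use order at least $\nu+2q=W-1$, so the remaining factor is $1$ or a single $a_j$. The moment is $J^{-1}\sum_i\xi_i$ or $J^{-1}\sum_i\xi_ia^{(i)}_j$, and both are known.

Let $\phi$ be the standard Gaussian density. In terms of Hermite polynomials,
\begin{align*}
F(y):=\frac{p_Y(y;\theta_*)}{\phi(y)}=\sum_\alpha s^{\omega\cdot\alpha}\,\E v^\alpha\,\frac{\mathrm{He}_\alpha(y)}{\alpha!}.
\end{align*}
Let $f$ be the sum of the terms of order at most $W$. It is known and has polynomially many terms. By orthogonality and $ds^2\le1$,
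\begin{align*}
\|F-f\|^2_{L^2(\phi)}\le\sum_{\omega\cdot\alpha>W}\frac{s^{2\omega\cdot\alpha}}{\alpha!}\le(ds^2)^{W+1}\sum_\alpha\frac{d^{-|\alpha|}}{\alpha!}\le3(ds^2)^{W+1}.
\end{align*}
Let $\tilde f$ be $f$ clipped to $[\frac12,\frac32]$. Then $|F-\tilde f|\le|F-f|+2^W|F-1|^{W+1}$. The function $F$ is an average of functions $\exp(\ip\mu y-|\mu|^2/2)$ with $|\mu|\le\sqrt d\,s\le1$. Hence $\|F-1\|_{L^{2W+2}(\phi)}\le C\sqrt d\,s$, and
\begin{align*}
\int\Big(\sqrt F-\sqrt{\tilde f}\Big)^2\phi\le2\int(F-\tilde f)^2\phi\le C(ds^2)^{W+1}.
\end{align*}
Normalizing $\tilde f\phi$ to a probability density at most doubles the Hellinger distance. We sample from this density by rejection from $\phi$. For $n$ independent samples the squared Hellinger distance is at most $Cn(ds^2)^{W+1}=Cd^{W+1}s$, which is negligible.
\end{proof}

\subsection{Decoding an accurate mixture}
Consider a mixture of at most $K$ identity-covariance Gaussians within total variation distance $s^{W+1/4}$ of the truth. Rescale each of its means $\mu$ to the point $v$ with
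\begin{align*}
v_j=\sin(\mu_j)/\sin(s^{\omega_j}).
\end{align*}
This map sends $\mu^*(i,w)$ to $v(i,w)$. Let $\hat\E$ denote the weighted average over the rescaled means.

\begin{lemma}\label{lem:decode}
For every monomial of order at most $W$,
\begin{align}\label{eq:moments}
|\hat\E v^\alpha-\E v^\alpha|\le Cs^{W+1/4-\omega\cdot\alpha}.
\end{align}
Moreover there is a solution $\xi'$ of (\ref{eq:cover}) such that, up to negligible errors, the mixture has weights $1/K$ and its rescaled means are the $K$ points $(a^{(i)},e^{(i)},w,\xi'_i\chi(w))$.
\end{lemma}

\begin{proof}
The product $\prod_j\sin^{\alpha_j}(\mu_j)$ is a combination of functions $\exp(\mathrm i\ip\lambda\mu)$ with $|\lambda|\le W$, and the absolute values of the coefficients sum to at most one. For any identity-covariance mixture, the average of $\exp(\mathrm i\ip\lambda\mu)$ over its means is $\exp(|\lambda|^2/2)$ times its characteristic function at $\lambda$. Characteristic functions differ by at most twice the total variation distance. Since $\sin(s^{\omega_j})\ge s^{\omega_j}/2$, this proves (\ref{eq:moments}). In particular, $\hat\E P-\E P$ is negligible for every polynomial $P$ of order at most $W$ with polynomially bounded coefficients.

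\emph{Step 1: the coarse coordinates.} Let $\bar u$ be the coordinatewise rounding of $u$ to $\{0,1\}^{J'+J}\times\{\pm1\}^q$, and let $\rho=|u-\bar u|_\infty$. For a coordinate $j$ of $u$, put $\Phi_j=(u_j^2-u_j)^2$ if it belongs to $a$ or $e$, and $\Phi_j=(u_j^2-1)^2$ if it belongs to $w$. The polynomial $\sum_j\Phi_j^{q/4+1}$ vanishes at the true points, is at least $\rho^{q+4}$, and has order $2q+8\le W$. So $\hat\E\rho^{q+4}$ is negligible. By H\"older's inequality, so is $\hat\E(\rho+\rho^{q+2})$.

\emph{Step 2: one component at each point.} Let $h_i(a,e)$ be the affine function that equals the Hamming distance to $(a^{(i)},e^{(i)})$ on binary vectors. For $w'\in\{\pm1\}^q$ put
\begin{align*}
P(u)=e_i\,\big(1-h_i(a,e)\big)\prod_{l=1}^q\frac{1+w'_lw_l}2 .
\end{align*}
This polynomial has degree $q+2$ and order $2q+4\le W$, and $\E P=1/K$. Among rounded points it equals $1$ at $(a^{(i)},e^{(i)},w')$ and is nonpositive elsewhere. Also $|P(u)-P(\bar u)|\le Cd(\rho+\rho^{q+2})$. Thus the components with $\bar u=(a^{(i)},e^{(i)},w')$ have total weight at least $1/K$ minus a negligible amount. This holds for $K$ different points, and there are at most $K$ components. So exactly one component rounds to each point, and its weight differs negligibly from $1/K$. By Step 1, $\rho$ is then negligible for each component.

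\emph{Step 3: the last coordinate.} Let $z(i,w)$ be the last rescaled coordinate of the component that rounds to $(a^{(i)},e^{(i)},w)$. Since $\hat\E z^2\le2$, we have $z(i,w)^2\le4K$. In the moments below we may therefore replace the weights by $1/K$ and $u$ by $\bar u$ at negligible cost.

For a proper subset $I$ of $\{1,\dots,q\}$, the monomial $z\,e_i\prod_{l\in I}w_l$ has order at most $\nu+2q<W$ and true average zero. So every Fourier coefficient of $w\mapsto z(i,w)$ is negligible, except for the coefficient $\zeta_i$ of $\chi$. The monomial $z^2e_i$ has order $2\nu+2<W$ and true average $1/J$. So $\zeta_i^2-1$ is negligible. Put $\xi'_i=\mathrm{sign}(\zeta_i)$. Finally, the monomials $z\chi(w)a_j$ have order $W$, so $\sum_i(\xi'_i-\xi_i)a^{(i)}$ is negligible. This vector has integer entries, so it is zero and $\xi'$ solves (\ref{eq:cover}).
\end{proof}

\subsection{Item 1)}
Take $\eta'\le1/(8(2W+1))$. The promised accuracy is then at most $(dK)^{C_1}s^{W+3/8}\le s^{W+1/4}$. Given a formula, run the estimator for its allotted time on the simulated data, round its rescaled means, read off $\xi'$, and accept if $\xi'$ solves (\ref{eq:cover}). An unsatisfiable formula is never accepted. By Lemmas~\ref{lem:sim} and~\ref{lem:decode}, a satisfiable one is accepted with probability at least $1/2$. Thus $\mathsf{NP}=\mathsf{RP}$.

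\subsection{Item 2)}
By the theorem of Valiant and Vazirani \cite{VV86}, $\mathsf{NP}=\mathsf{RP}$ if a randomized polynomial-time algorithm finds the satisfying assignment of every 3CNF formula that has exactly one. So assume that $\xi$ is the only solution of (\ref{eq:cover}). We show that $\mathrm{rad}(\mathcal S)/s^\nu$ is negligible.

Let $\theta\in\mathcal S$ have means $\mu_k$. Its marginal is within total variation distance $\sqrt{3C_0L/n}\le s^{W+1/4}$ of the truth, so Lemma~\ref{lem:decode} applies with $\xi'=\xi$. By (\ref{eq:S}) and (\ref{eq:m}),
\begin{align*}
\frac1{2K}\sum_k|\mu_k-\mu_k^*|^2\le D(\theta_*,\theta)\le3C_0Ls^5 .
\end{align*}
Hence $|\mu_k-\mu_k^*|/s^2$ is negligible. The component with label $(i,w)$ is therefore the one that rounds to $(a^{(i)},e^{(i)},w)$. All coordinates of the means lie in $[-1,1]$, so the error in coordinate $j$ of a mean is at most $2s^{\omega_j}$ times the error after rescaling.

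For the last coordinate, Lemma~\ref{lem:decode} bounds the error by a negligible multiple of $s^\nu$. For any other coordinate, (\ref{eq:moments}) gives $\hat\E\Phi_j\le Cs^{W-4\omega_j}$. Since $\Phi_j\ge|u_j-\bar u_j|^2/4$ and every weight is at least $1/(2K)$, the error in coordinate $j$ of each mean is at most
\begin{align*}
C\sqrt K\,s^{W/2-\omega_j}\le C\sqrt K\,s^{\nu+1/2}.
\end{align*}
Thus $\mathrm{rad}(\mathcal S)\le Cd^Cs^{\nu+c}$. Decrease $\eta'$ so that $\eta'(2W+1)\le c/2$. The promised error is then less than $s^\nu$, so the sign of the last coordinate of $\hat\mu_{(i,\mathbf 1)}$ is $\xi_i$. By Lemma~\ref{lem:sim}, running the estimator on simulated data finds $\xi$ with probability at least $1/2$. \qed

\section{Proof of Theorem \ref{thm:tradeoff}}

It is NP-hard to decide whether the vertices of a $3$-uniform hypergraph can be colored with two colors so that no edge is monochromatic \cite{Lov73}. Given a hypergraph on $d$ vertices, let the vectors $a^{(j)}$ of Section~\ref{sec:loglin} be the indicators of its vertices and of its edges. If $\xi\in\{\pm1\}^d$ is a proper coloring, then $|\ip{a^{(j)}}\xi|=1$ for every $j$. Put $\tau=1/\lceil10\sqrt m\rceil$, and let the true components have parameters $\pm\,\mathrm{artanh}(\tau)\,\xi$. In each component $j$ is uniform, and given $j$ the signs $z_1,z_2$ are independent with a common mean $\pm\tau$. This mixture belongs to $\mathcal F(J)$.

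Its marginal is $(1+\tau^2z_1z_2)/(4J)$, which does not depend on $\xi$. So any number of unlabeled samples can be simulated. We simulate labeled samples by drawing $(x,j,z_1,z_2)$ uniformly. The relative entropy of the true law with respect to the uniform one is at most $2\tau^2$ per sample. By Pinsker's inequality, the total variation error of the simulation is at most $\tau\sqrt m\le1/10$.

Suppose that a mixture of $f_\vartheta$ and $f_{\vartheta'}$, with any weights, is within total variation distance $\varepsilon=1/(5000Jm)$ of the truth. Put $u_j=\tanh\ip{a^{(j)}}\vartheta$ and $u'_j=\tanh\ip{a^{(j)}}{\vartheta'}$. Consider the function that equals $(z_1-u_j)(z_2-u'_j)$ when the first entry of $y$ is $j$, and zero otherwise. It is bounded by $4$ and has mean zero under both $f_\vartheta$ and $f_{\vartheta'}$. Its true mean is $(\tau^2+u_ju'_j)/J$. Since $8J\varepsilon\le\tau^2/5$,
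\begin{align}\label{eq:prod}
\tfrac45\tau^2\le-u_ju'_j\le\tfrac65\tau^2\qquad\text{for all }j .
\end{align}
In particular, $\vartheta_i$ and $\vartheta'_i$ are nonzero and have opposite signs at each vertex $i$.

We claim that $\mathrm{sign}(\vartheta)$ is a proper coloring. Suppose that edge $j$ is monochromatic. Let $U$ and $U'$ be the sums of $\tanh|\vartheta_i|$ and of $\tanh|\vartheta'_i|$ over its three vertices. Then $U,U'\le3$, and $UU'\ge\frac{36}5\tau^2$ by (\ref{eq:prod}) and Cauchy--Schwarz. The edge is monochromatic for both $\vartheta$ and $\vartheta'$, so $|u_j|\ge\tanh U$ and $|u'_j|\ge\tanh U'$. Using $\tanh x\ge\frac34\min(x,1)$ for $x\ge0$,
\begin{align*}
|u_ju'_j|\ge\tfrac9{16}\min(U,1)\min(U',1)\ge\tfrac9{16}\min\big(1,UU'/3\big)\ge\tfrac{27}{20}\tau^2 .
\end{align*}
This contradicts (\ref{eq:prod}). An efficient estimator run on the simulated data would thus produce a proper coloring with probability at least $2/3-1/10$ whenever one exists. Colorings can be checked in polynomial time, so $\mathsf{NP}=\mathsf{RP}$. \qed

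\end{document}
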